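# Optimally Parallelizing Belief Propagation on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel hardware speeds up belief propagation only as far as the message schedule allows. For chain graphical models, Gonzalez, Low and Guestrin showed that $p$ processors need $\Theta(n/p+\tau)$ time to carry information a distance $\tau$. We determine the optimal running time on every graph. On a connected graph with $n$ vertices and $\gamma$ independent cycles it is $\Theta((n+\gamma\tau)/p+\tau)$, with absolute constants. The lower bound covers adaptive schedules, and we construct models on every graph for which it governs the actual message error. A deterministic algorithm attains the bound, and is optimal up to a factor $1+o(1)$ when $\tau(\gamma+p)=o(n)$.

## 1 INTRODUCTION

Belief propagation (BP) can update its messages in any order, and the order affects its cost. A sequential pass along a path moves information far with little work but occupies only one processor. A synchronous iteration occupies every processor but moves information across only one edge. A good parallel schedule must balance the two, and the right balance depends on the graph.

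The closest earlier work is [Gonzalez et al., 2009a]. It introduces the distance $\tau_\epsilon$ that information must travel for accuracy $\epsilon$, and proves that on a chain the ResidualSplash algorithm attains the optimal expected running time $O(n/p+\tau_\epsilon)$. The same bound, again for chains, was carried to distributed memory by [Gonzalez et al., 2009b]. On general graphs, [Elidan et al., 2006] show under a contraction assumption that round-robin updates have a guaranteed rate at least as good as synchronous ones, without identifying the best possible cost. [Aksenov et al., 2020] bound the work wasted by relaxed priority queues on trees with a single source. [Pennock, 1998] obtains logarithmic time on trees by composing conditional distributions, which is not a BP update. Lower bounds for related update sequences are known for shortest paths [Eppstein, 2023, Hu and Kozma, 2024] and semiring equations [Frisk et al., 2026], on particular hard families of graphs. We know of no previous determination of the optimal BP running time for general trees or cyclic graphs.

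We keep the cost model of [Gonzalez et al., 2009a] and remove the restriction to chains. One new parameter appears, the cyclomatic number $\gamma=|E|-n+1$. Our contributions are:

- A lower bound of $\max\{\tau,\ (2|E|+\gamma(\tau-1))/p\}$ on the running time of every schedule on every connected graph.
- Models on every graph that turn this into a lower bound for reaching a given accuracy.
- A deterministic algorithm, LaneSplash, with running time at most $\lceil 2|E|/p\rceil+36(\tau-1)(1+\gamma/p)$. On all trees this is $2n/p+O(\tau)$, with the optimal leading constant.
- A formula, tight up to constants, for the gain of the best schedule over synchronous BP.

## 2 BELIEF PROPAGATION

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices, and let $\Gamma_u$ be the set of neighbors of $u$. A pairwise Markov random field (MRF) on $G$ has finite state spaces $A_u$ and positive potentials $\psi_u$ and $\psi_{u,v}$. Each edge gives two **arcs**, and each arc carries a message. Messages start uniform, and an **update** of $u\to v$ sets

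$$m_{u\to v}(x)\ \propto \sum_{y\in A_u}\psi_u(y)\,\psi_{u,v}(y,x)\prod_{w\in\Gamma_u\setminus v}m_{w\to u}(y), \tag{2.1}$$

normalized to sum to one. We call the arcs $w\to u$ with $w\neq v$ the **inputs** of $u\to v$. We write $f$ for the map that updates all arcs at once.

As in [Gonzalez et al., 2009a], a message computation takes unit time and nothing else is charged. A **schedule** on $p$ processors is a sequence of rounds. Each round updates at most $p$ arcs, using the values present at its start. A schedule may be chosen with full knowledge of the model, so our lower bounds apply to every run of an adaptive or randomized algorithm.

We measure progress by the depth to which the computation tree of a message is complete. Computation trees are described by [Weiss, 2000], and for asynchronous schedules by [Bayati et al., 2007].

**Definition 2.1 (Depth).** *Every arc starts with depth $0$. An update sets the depth of an arc to one plus the smallest depth of its inputs, or to $\infty$ if it has no inputs. A schedule **reaches depth** $\tau$ when all arcs have depth at least $\tau$. The fewest rounds in which $p$ processors can do so is $T^*(G,p,\tau)$.*

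A **walk** of length $k\ge1$ is a sequence of arcs $a_1,\dots,a_k$, each an input of the next. Thus walks do not backtrack. A walk is **traced** by round $t$ if there are rounds $t_1<\dots<t_k\le t$ with $a_i$ updated in round $t_i$. Let $D$ be the supremum of the walk lengths. It is the diameter if $G$ is a tree and is infinite otherwise.

**Lemma 2.2 (Depth and Walks).** *An arc $b$ has depth at least $k$ after round $t$ if and only if every walk of length at most $k$ ending in $b$ is traced by round $t$.*

*Proof of Lemma 2.2.* We use induction on $k$, the case $k=0$ being trivial. For $k\ge1$, both statements fail if $b$ has not been updated. Otherwise let $s\le t$ be the last round that updates $b$. Then $b$ has depth at least $k$ exactly when all its inputs had depth at least $k-1$ after round $s-1$. By induction, this says that every walk of length at most $k-1$ ending in an input of $b$ is traced by round $s-1$. Such a walk is traced by round $s-1$ exactly when its extension by $b$ is traced by round $t$. □

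In particular, depths never decrease. On a tree, reaching depth $\tau$ means that every vertex is *aware*, in the sense of [Gonzalez et al., 2009a], of all vertices within distance $\tau$. On cyclic graphs, depth is the extension through computation trees suggested in a footnote of that paper.

## 3 SYNCHRONOUS AND ROUND-ROBIN BP

For $\tau\le D$, synchronous BP needs $\tau$ iterations to reach depth $\tau$, and hence time $\tau\lceil2|E|/p\rceil$. One might hope to do much better by finding a good ordering of the arcs and repeating it. A single short cycle prevents this.

**Theorem 3.1 (Round-Robin Running Time).** *If $G$ has a cycle of length $g$, a schedule that updates all arcs equally often needs at least $2|E|\tau/(gp)$ rounds to reach depth $\tau$.*

*Proof of Theorem 3.1.* A walk of length $\tau$ around the cycle uses some arc at least $\tau/g$ times. By Lemma 2.2 that arc is updated at least $\tau/g$ times, and hence so is each of the $2|E|$ arcs. □

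For example, attach a triangle to the end of a chain. Round-robin schedules then need $\Omega(n\tau)$ updates, although we will see that $O(n+\tau)$ suffice.

The Splashes of [Gonzalez et al., 2009a] meet a different obstacle. Their theorem uses breadth first searches of height $n/p$, each run by one processor. On a complete binary tree with $p\le n/(2\log_2 n)$, one such Splash covers the graph and takes $\Omega(n)$ time. Limiting the work per Splash [Gonzalez et al., 2009b] avoids this example, but the resulting guarantee is proved only for chains.

## 4 $\tau_\epsilon$-APPROXIMATE INFERENCE

We next connect depth to accuracy. Fix a BP fixed point $m^*=f(m^*)$, and call a message $m_a$ **$\epsilon$-accurate** if $\|m_a-m_a^*\|_1\le\epsilon$.

**Definition 4.1 ($\tau_\epsilon$-Approximation).** *Let $\tau_\epsilon$ be the smallest integer $\tau\ge1$ such that, under every schedule, every message of depth at least $\tau$ is $\epsilon$-accurate. If there is none, let $\tau_\epsilon=\infty$. A $\tau_\epsilon$-approximation is obtained by reaching depth $\tau_\epsilon$.*

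[Gonzalez et al., 2009a] use a single $\tau_\epsilon$ for both synchronous and Splash schedules. Definition 4.1 makes this quantification over schedules explicit.

By induction on the updates, a message of infinite depth equals its fixed-point value, so $\tau_\epsilon\le D$ on trees. The usual contraction estimate also holds. Suppose that $\|f(m)-m^*\|\le\alpha\|m-m^*\|$ for all $m$, where $\|m\|=\max_a\|m_a\|_1$ and $0<\alpha<1$. Apply this to the vector that agrees with $m$ on the inputs of an arc and with $m^*$ elsewhere. Induction then shows that depth at least $k$ implies error at most $2\alpha^k$. Hence $\tau_\epsilon\le\lceil\log(2/\epsilon)/\log(1/\alpha)\rceil$ for $\epsilon<2$.

Our lower bound rests on the fact that the arcs of a cycle cannot all skip the same depth.

**Theorem 4.2 (Parallel Lower Bound).** *For $1\le\tau\le D$, reaching depth $\tau$ takes at least $2|E|+\gamma(\tau-1)$ updates, and*

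$$T^*(G,p,\tau)\ \ge\ \max\Big\{\tau,\ \frac{2|E|+\gamma(\tau-1)}{p}\Big\}.$$

*Proof of Theorem 4.2.* Some walk has length $\tau$, and tracing it takes $\tau$ rounds.

To count updates, fix a schedule that reaches depth $\tau$. For $0\le k<\tau$, let $F_k$ be the set of arcs whose depth is exactly $k$ at some time. For each $a\in F_k$, some update raises the depth of $a$ from $k$. Distinct pairs $(a,k)$ give distinct updates, so there are at least $\sum_k|F_k|$ updates. Clearly $|F_0|=2|E|$.

Let $1\le k<\tau$. Take any cycle of $G$ and orient it. Consider the first round in which an arc $b$ of this oriented cycle obtains depth greater than $k$, and let $a$ precede $b$ on the cycle. At the start of that round $a$ has depth at least $k$, because it is an input of $b$. It has depth at most $k$ by the choice of the round. Hence $a\in F_k$.

Deleting the edges that underlie $F_k$ therefore leaves a forest, which has at most $n-1$ edges. So $|F_k|\ge|E|-(n-1)=\gamma$. □

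For $\tau=2$ this argument is an instance of the known link between feedback sets and common supersequences of two-letter words [Timkovskii, 1989].

A lower bound on depth leaves open whether a schedule could be accurate without being deep. The next theorem excludes this in the worst case, on every graph and at every fixed accuracy. Let $\Delta$ be the larger of $2$ and the maximum degree.

**Theorem 4.3 (Depth Is Necessary).** *For every $0<\epsilon<1$ and $1\le\tau\le D$, there are an MRF on $G$ and a fixed point such that, under every schedule, a message is $\epsilon$-accurate if and only if its depth is at least $\tau$. For this model $\tau_\epsilon=\tau$.*

*Proof of Theorem 4.3.* We build a family of models whose limit records depth exactly, and then bound the distance to the limit.

*The model.* Put $M=4(1+\tau\Delta)$. The states of $v$ are a rest state $0$, pointers $(k,w)$ with $1\le k\le\tau$ and $w\in\Gamma_v$, and $M$ dummy states. Call $x\in A_v$ *neutral* for $u\to v$ if $x=0$ or $x=(k,w)$ with $w\ne u$. For $0<s<1$, set $\psi_v(0)=1$, $\psi_v(k,w)=s^k$, and $\psi_v=s$ on dummies. Set $\psi_{u,v}(y,x)=g_{u\to v}(y,x)\,g_{v\to u}(x,y)$, where

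$$g_{u\to v}(y,x)=\begin{cases}1&\text{if $x$ is neutral for } u\to v,\\ Ms^{1-k}&\text{if } x=(k,u)\text{ and }y=(k-1,w)\text{ with }w\ne v,\\ s&\text{otherwise.}\end{cases}$$

*The limit.* Consider the coefficient $\psi_u(y)\psi_{u,v}(y,x)$ in Eq. (2.1) as $s\to0$.

- If $y=0$, it equals $1$ for neutral $x$ and tends to $0$ otherwise.
- If $y=(j,w)$ with $w\ne v$, it equals $M$ for $x=(j+1,u)$ and tends to $0$ otherwise.
- If $y=(j,v)$ or $y$ is a dummy, it is at most $Ms$.

Rescale each message so that its entry at $0$ is $1$. The divisor is at least $1$, because of the term $y=0$. The update rule therefore converges, uniformly on bounded sets of nonnegative rescaled inputs, to the following *limit rule*. Neutral entries become $1$. Dummy entries and the entry $(1,u)$ become $0$. For $k\ge2$,

$$m_{u\to v}(k,u)=M\sum_{w\in\Gamma_u\setminus v}\ \prod_{z\in\Gamma_u\setminus v}m_{z\to u}(k-1,w). \tag{4.1}$$

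Run any schedule with the limit rule, starting from all ones. Neutral entries stay at $1$, so the product in Eq. (4.1) reduces to $m_{w\to u}(k-1,w)$. By induction, all entries are at most $C=(M\Delta)^\tau$. Also by induction, the entry $(k,u)$ of a message on $u\to v$ of depth $d$ is $1$ if $d=0$, at least $M$ if $1\le d<k$, and $0$ if $d\ge k$.

Let $\mu_a$ be the indicator vector of the states neutral for $a$. Then $\mu$ is fixed by the limit rule, and a message of depth at least $\tau$ equals $\mu_a$. A message of smaller depth has mass at least $M$ on non-neutral states: on the dummies if $d=0$, and on $(\tau,u)$ otherwise. Its neutral mass is at most $M/4$. After both are normalized, its distance from $\mu_a$ is thus at least $8/5$.

*The perturbation.* Give the entry $(k,u)$ of $m_{u\to v}$ rank $k$, and all other entries rank $0$. Under the limit rule, each entry depends only on entries of smaller rank. On inputs with entries in $[0,C+1]$, let $\Lambda\ge1$ be a sup-norm Lipschitz constant of the limit rule, and let $\eta$ be the largest entrywise difference between the true and limit rules. Then $\eta\to0$ as $s\to0$, and we take $\eta(2\Lambda)^\tau\le1$.

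Call two vectors *close* if their entries of rank $k$ differ by at most $\eta(2\Lambda)^k$ for all $k$. Suppose a nonnegative rescaled vector is close to one with entries in $[0,C]$. Updating the first by the true rule and the second by the limit rule preserves closeness. Indeed, updated entries of rank $0$ differ by at most $\eta$, and those of rank $k\ge1$ by at most $\eta+\Lambda\eta(2\Lambda)^{k-1}\le\eta(2\Lambda)^k$.

Hence the true run stays close to the limit run under every schedule. Moreover, $f$ maps the compact convex set of nonnegative rescaled vectors close to $\mu$ into itself, so Brouwer's theorem gives a fixed point $m^*$ in that set. For small $s$, uniformly over schedules, the normalized error is therefore below $\epsilon$ at depth at least $\tau$ and above $1$ at smaller depth.

Finally, after $\tau-1$ synchronous iterations the last arc of a walk of length $\tau$ has depth exactly $\tau-1$. So $\tau_\epsilon=\tau$. □

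Thus $T^*(G,p,\tau)$ is exactly the worst-case time needed to make all messages $\epsilon$-accurate, over MRFs on $G$ with $\tau_\epsilon\le\tau$. At the price of a factor of two in depth, a single binary model serves for all $\epsilon$.

**Theorem 4.4 (Ising Lower Bound).** *Let $A_v=\{\pm1\}$, $\psi_v(x)=1+x/2$ and $\psi_{u,v}(y,x)=1+\theta xy$, with $\theta=1/(2\Delta^2)$. There is a fixed point such that, for every $\epsilon>0$, $\tau_\epsilon$ is finite and every $\epsilon$-accurate message has depth at least $\lfloor\tau_\epsilon/2\rfloor$.*

*Proof of Theorem 4.4.* Write $m_a(x)=(1+z_ax)/2$, so that the $L_1$ distance between two messages is the distance between their parameters. The update is

$$z_b=\theta Y,\qquad Y=\tanh\Big(\operatorname{artanh}\tfrac12+\sum_{a\text{ input of }b}\operatorname{artanh}z_a\Big).$$

On the box $0\le z_a\le\theta$, subadditivity of $\tanh$ gives $1/2\le Y\le1/2+(\Delta-1)\theta\le5/8$. The box is invariant and contains a fixed point $z^*$ with entries in $[\theta/2,\theta]$. On the box,

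$$\frac{\partial z_b}{\partial z_a}=\theta\,\frac{1-Y^2}{1-z_a^2}\in[\theta/2,\ \theta]$$

for each input $a$ of $b$.

Put $e=z^*-z$ and $\lambda=\theta/2$, so that $\sqrt\lambda=\Delta\theta$. Initially $\lambda\le e_a\le\sqrt\lambda$. By the mean value theorem, errors stay nonnegative, and an update gives $\lambda\sum_a e_a\le e_b\le\theta\sum_a e_a$, with sums over the inputs of $b$. By induction, a message of depth $d$ satisfies

$$\lambda^{d+1}\le e_b\le\lambda^{(d+1)/2}.$$

So $\tau_\epsilon$ is finite. If a message of finite depth $d$ is $\epsilon$-accurate, then $\lambda^{d+1}\le\epsilon$, and all messages of depth at least $2d+1$ are $\epsilon$-accurate. Hence $\tau_\epsilon\le2d+1$. □

## 5 THE LANESPLASH ALGORITHM

Our algorithm (Alg. 1) has four phases. It combines the collect and distribute passes of [Pearl, 1988], leaf removal as in the rake operation of [Miller and Reif, 1985], and the concurrent sequential passes of [Gonzalez et al., 2009a]. Leaf removal continues only while it keeps all processors busy. What remains splits into $O(\gamma+p)$ directed paths, and each of these is refreshed at its own rate.

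The **Collect** phase deletes $p$ leaves per round. Each deleted leaf $u$ sends its message to its only remaining neighbor $\pi(u)$. We call $u\to\pi(u)$ an *inward* arc and $\pi(u)\to u$ an *outward* arc. The graph $H$ left at the end is the **core**, and its arcs are *core* arcs.

The vertices whose degree in $H$ is not two divide $H$ into **threads**. These are paths, possibly closed, whose interior vertices have degree two. If $H$ is a cycle, we treat it as one thread with an arbitrary endpoint. We list the core arcs by traversing each thread once in each direction, and cut the list into at most $p$ consecutive **blocks** of at most $\lceil2|E(H)|/p\rceil$ arcs. The **Sweep** phase updates each block in order.

A **lane** is a nonempty intersection of a block with a directed thread. A **Splash** of size $h$ updates the first $h$ arcs of a lane in order. The third phase runs in **steps**, with one update per lane per step. A Splash that starts at time $t$ occupies steps $t+1,\dots,t+h$. In each lane the size doubles until it covers the lane.

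**Algorithm 1: LaneSplash**

```
H ← G
// Collect
while H has at least 3 vertices and at least p leaves do
    choose p leaves of H
    forall chosen leaves u do in parallel: update u → π(u)
    delete the chosen leaves from H
// Sweep
forall blocks do in parallel: update the arcs of the block in order
// Splash (may be stopped after any step)
forall lanes, one update per lane per step, do
    L ← length of the lane;  t ← 0
    repeat
        h ← min(L, t + 1)
        update the first h arcs of the lane in order
        t ← t + h
// Distribute
foreach round of Collect, in reverse order, do
    forall u deleted in that round do in parallel: update π(u) → u
```

We first show that the deleted arcs need only one update each.

**Lemma 5.1 (Collect and Distribute).** *Inward arcs have only inward inputs, and outward arcs are inputs only to outward arcs. Each inward or outward arc is updated after the last update of each of its inputs. Collect, Sweep and Distribute together take at most $\lceil2|E|/p\rceil$ rounds.*

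*Proof of Lemma 5.1.* In a connected graph with at least three vertices no two leaves are adjacent. So $H$ stays connected, and $\pi(u)$ survives the round that deletes $u$. Any other neighbor $w$ of $u$ was deleted in an earlier round, while $u$ was present, so $\pi(w)=u$.

Thus the inputs of $u\to\pi(u)$ are inward arcs updated earlier. The arcs having $\pi(u)\to u$ as an input are outward arcs, which Distribute updates later. All inward and core updates precede Distribute. This proves the first two claims.

If Collect takes $q$ rounds, the three phases take at most $2q+\lceil2(|E|-pq)/p\rceil=\lceil2|E|/p\rceil$ rounds. □

The number of lanes follows from a standard degree count.

**Lemma 5.2 (Few Lanes).** *There are at most $6\gamma+5p$ lanes, so a step takes at most $6(1+\gamma/p)$ rounds.*

*Proof of Lemma 5.2.* Deleting leaves preserves $\gamma$. Let $H$ have $K$ threads, $\ell$ leaves and $b$ vertices of degree at least three. The exit condition of Collect gives $\ell\le\max(p-1,2)\le p+1$.

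Suppose that $H$ has an edge and is not a cycle. Replacing each thread by one edge gives a connected multigraph, so $\gamma=K-\ell-b+1$ and $2K\ge\ell+3b$. Eliminating $b$ yields

$$K\le3\gamma+2\ell-3\le3\gamma+2p-1.$$

In the remaining cases $K\le1$, and the last bound still holds. The cuts between blocks split the $2K$ directed threads into at most $2K+p-1$ lanes. □

The central fact is that a walk waits at each lane it crosses for no longer than it takes to cross that lane. Long lanes therefore do not slow down short cycles.

**Lemma 5.3 (Tracing Core Walks).** *Sweep and the first $6k$ steps trace every walk of at most $k+1$ core arcs.*

*Proof of Lemma 5.3.* We begin with a timing property:

$$\text{for every integer } t\ge0,\text{ a lane of length $L$ starts a Splash at a time in }[\,t,\ t+\min(L,t)\,]. \tag{5.1}$$

This is clear for $t=0$. For $t\ge1$, the last Splash starting before time $t$ has size at most $\min(L,t)$, and the next one starts when it ends.

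Consecutive arcs of a lane meet at a vertex of degree two in $H$. A core walk can therefore leave a lane only after its last arc, and can enter a lane only at its first arc. So the walk splits into nonempty pieces $P_0,\dots,P_r$. The piece $P_0$ is a consecutive part of a lane, and Sweep traces it. If $r=0$ we are done.

Otherwise $P_1,\dots,P_{r-1}$ are whole lanes, of lengths $L_1,\dots,L_{r-1}$, and $P_r$ consists of the first $j$ arcs of a lane. These lengths satisfy $L_1+\dots+L_{r-1}+j\le k$. Hence, for $i\ge1$, any Splash in the lane of $P_i$ that starts at time $k$ or later covers $P_i$.

Put $t_0=k$ and $t_i=t_{i-1}+2L_i$ for $1\le i<r$. By (5.1), some Splash covering $P_i$ starts at time $t_{i-1}$ or later and ends by time $t_i$. We have $t_{r-1}\le3k-2j$. By (5.1) again, a Splash covering $P_r$ starts at a time in $[t_{r-1},2t_{r-1}]$. It finishes $P_r$ by time $2t_{r-1}+j\le6k$. The pieces are thus traced in order. □

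We can now prove the main result.

**Theorem 5.4 (Optimality on Every Graph).** *Let $G$ be any connected graph, let $p\ge1$ and let $1\le\tau\le D$. LaneSplash, with its Splash phase stopped after $6(\tau-1)$ steps, reaches depth $\tau$. Its running time $T$ satisfies*

$$\max\Big\{\tau,\ \frac{2|E|+\gamma(\tau-1)}p\Big\}\ \le\ T^*(G,p,\tau)\ \le\ T\ \le\ \Big\lceil\frac{2|E|}p\Big\rceil+36(\tau-1)\Big(1+\frac\gamma p\Big).$$

*Consequently $T\le72\,T^*(G,p,\tau)$ and*

$$T^*(G,p,\tau)=\Theta\Big(\frac{n+\gamma\tau}{p}+\tau\Big).$$

*If $\tau(\gamma+p)=o(n)$, then $T=(1+o(1))\,T^*(G,p,\tau)$. For any MRF on $G$ with finite $\tau_\epsilon$, taking $\tau=\tau_\epsilon$ gives a $\tau_\epsilon$-approximation.*

*Proof of Theorem 5.4.* By Lemma 5.1 and induction, all inward arcs have infinite depth after Collect. A walk of length at most $\tau$ that ends in a core arc consists of inward arcs followed by core arcs. The first part is traced during Collect, and the second part is traced afterwards by Lemma 5.3. By Lemma 2.2, all core arcs have depth at least $\tau$ before Distribute. By Lemma 5.1 and induction, each outward arc is then computed from inputs of depth at least $\tau$. So the schedule reaches depth $\tau$.

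The upper bound on $T$ follows from Lemmas 5.1 and 5.2, and the lower bound on $T^*$ is Theorem 4.2. The upper bound is at most

$$36\tau+36\,\frac{2|E|+\gamma(\tau-1)}{p}\le72\,T^*.$$

The order of $T^*$ follows from $2|E|+\gamma(\tau-1)=2(n-1)+\gamma(\tau+1)$. Finally, $T\le2|E|/p+36\tau(\gamma+p)/p$ and $T^*\ge2|E|/p$, which gives the factor $1+o(1)$. □

Taking $G$ to be a chain recovers the running time of Theorem 5.3 of [Gonzalez et al., 2009a].

The algorithm uses $\tau$ only to decide when to stop, and a residual test can make that decision instead. The **residual** of an arc $a$ is $\|f(m)_a-m_a\|_1$.

**Corollary 5.5 (Stopping Without Knowing $\tau_\epsilon$).** *Let $\beta>0$ and suppose that $\tau_{\beta/2}$ is finite. Stop the Splash phase after the first step at which all core residuals are at most $\beta$. Then all residuals of the output are at most $\beta$, and the running time, including the message computations for the tests, is at most*

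$$\lceil2|E|/p\rceil+144\,\tau_{\beta/2}\,(1+\gamma/p).$$

*Proof of Corollary 5.5.* Consider a lane after some step. Suppose its latest Splash has updated $i$ arcs, and its previous Splash had size $j$, with $j=0$ if there was none. Splash sizes never decrease. So every arc in a position other than $1$, $i+1$ and $j+1$ was updated more recently than its predecessor in the lane. Its other inputs are inward arcs, which no longer change, so its residual is zero. A test therefore needs at most three message computations per lane, and a step with its test takes at most $24(1+\gamma/p)$ rounds.

After at most $6\tau_{\beta/2}$ steps, every core message has depth at least $\tau_{\beta/2}$, and so would its recomputed value. Both lie within $\beta/2$ of the fixed point, so the test succeeds. By Lemma 5.1, Distribute leaves the core residuals unchanged, and all other arcs end with zero residual. □

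### 5.1 BOOKKEEPING

The deletion order, blocks and lanes depend only on $G$ and $p$. They can be found once, in $O(|E|)$ sequential time, and reused for any potentials. Each lane needs only a constant number of counters, and no two lanes write the same message. The residual test needs one global conjunction per step. The cost model does not charge for these operations, just as it does not charge for the priority queue of ResidualSplash.

## 6 CONSEQUENCES

### 6.1 THE GAIN OVER SYNCHRONOUS BP

Let $p\le|E|$ and $\tau\le D$. Dividing the synchronous running time by the bound of Theorem 5.4 gives

$$\frac{\tau\lceil2|E|/p\rceil}{T^*(G,p,\tau)}=\Theta\Big(\min\Big\{\tau,\ \frac{|E|}{\gamma},\ \frac{|E|}{p}\Big\}\Big),$$

where $|E|/0=\infty$. The large gain seen on chains thus requires a graph that becomes a tree when a small fraction of its edges is deleted.

By Theorem 4.2, no schedule saves more than a factor $2|E|/\gamma$ in updates. This factor is below $6$ when the average degree is at least three. For a $50\times107\times86$ grid, the size of the video model in [Gonzalez et al., 2009a], it is below $3.03$. A larger saving in updates on such a graph must exploit the particular potentials, for example regions that converge early.

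### 6.2 SHARPNESS OF THE LOWER BOUND

Theorem 5.4 shows that the term $2|E|$ in Theorem 4.2 has the right coefficient. The coefficient of $\gamma$ cannot be increased either, as the ordering of [Yen, 1970] shows.

Number the vertices and alternate two passes. The first updates the arcs $u\to v$ with $u<v$ in increasing order of $u$. The second updates the remaining arcs in decreasing order of $u$. A walk of length at most $\tau$ has at most $\tau$ maximal monotone runs, and these alternate in direction, so $\tau+1$ passes trace it. Together with Theorem 4.2, this gives

$$|E|(\tau+1)-(n-1)(\tau-1)\ \le\ T^*(G,1,\tau)\ \le\ |E|(\tau+1).$$

On one processor the lower bound is therefore asymptotically exact whenever the average degree tends to infinity.

## 7 CONCLUSION

We showed that the optimal parallel time for BP to reach depth $\tau$ is $\Theta((n+\gamma\tau)/p+\tau)$ on every connected graph. LaneSplash attains this bound deterministically and can stop by a residual test. On every graph there are models for which no schedule becomes accurate asymptotically sooner. The bounds on depth use only the dependencies between messages, so they also hold for max-product and for factor graphs.

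The guarantee is a worst case over models with a given graph and a given $\tau_\epsilon$. It does not assert that loopy BP converges, and an adaptive schedule may be faster on a model whose regions converge at very different rates. We have not evaluated LaneSplash experimentally.
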